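\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\Argmin}{Arg\,min}
\allowdisplaybreaks

\title{An $\mathcal O(m/k)$ single-loop conditional gradient method\\
for convex problems with $m$ smooth inequality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

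\begin{abstract}
We study the minimization of $f+h$ under $m$ smooth convex inequality constraints, where $f$ is smooth and convex, and $h$ is closed and convex with a bounded domain and an exact linear minimization oracle. Single-loop conditional gradient (CG) methods for this problem have so far had the general rate $\mathcal O(1/\sqrt k)$. Assuming in addition only that a KKT point exists, we obtain the last-iterate rate $\mathcal O(m/k)$ for both suboptimality and infeasibility with an adaptive stepsize, and $\mathcal O(m\log k/k)$ with the stepsize $2/(k+2)$. The constants are polynomial in the diameter, smoothness, constraint and multiplier bounds. Each iteration takes one CG step on an augmented Lagrangian whose proximal term is an inscribed-ellipsoid barrier built from earlier oracle answers. The multiplier step, assumed exact, is a convex program whose size does not depend on the number of variables. The order $1/k$ matches the dimension-free lower bound for CG methods without inequality constraints. We also show that the open-loop method of Wang, Pong and Woodstock, which uses the quadratic proximal term, cannot beat $1/\sqrt k$ in the worst case, even with two variables and one constraint.
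\end{abstract}

\section{Introduction}

An augmented Lagrangian (AL) is obtained by subtracting a proximal term from the Lagrangian and maximizing over the multipliers \cite{Hest69,Rock76}. The proximal term is usually quadratic, although other choices have long been studied \cite{Eck93}. Conditional gradient (CG) methods \cite{FW56,Jaggi13} access a convex set through a linear minimization oracle (LMO), and they minimize smooth convex functions at the rate $\mathcal O(1/k)$. A recent line of work combines the two by taking one CG step per multiplier update \cite{Gidel18,Yurt19,SMF20,WPW26}. Such \emph{single-loop} methods make one LMO call per iteration, move the iterate towards the answer, and then discard that answer.

We consider the problem studied by Wang, Pong and Woodstock \cite{WPW26}:
\begin{equation}\label{problem}
L^*:=\min_{x\in\R^n}\ f(x)+h(x)\quad\text{s.t.}\quad g(x):=(g_1(x),\dots,g_m(x))\le0 .
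\end{equation}
Here $f$ and the $g_i$ are smooth and convex, and $h$ is a closed convex function with bounded domain that is accessed through an LMO; see Assumption~\ref{assu}. Accuracy is measured by
\[
\err(x):=\max\{|f(x)+h(x)-L^*|,\ \|[g(x)]_+\|\}.
\]

The best general rate known to us for single-loop CG methods on \eqref{problem} is $\mathcal O(1/\sqrt k)$. It is attained by the constraint extrapolation method of \cite{LRZ21}, by the method of \cite{AN23}, and by the AL method of \cite{WPW26}. Faster rates have required more structure. For example, \cite{WPW26} obtains $\mathcal O(k^{-\tau})$ for any $\tau<1$ when $h$ is the indicator of a strongly convex set and the relevant Lagrangian gradients are bounded away from zero.

Nested methods are also available. The level method of \cite{CLMR} uses $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ LMO calls. The methods of \cite{DN22,VDJF23} have the rate $\mathcal O(1/k)$ for composite problems, but they need a stronger oracle. As observed in \cite{VDJF23} for the maximum of a few functions, that oracle can be simulated by an inner cutting-plane loop, at the price of a factor that depends on their number and is logarithmic in the accuracy. Cutting planes on a few multipliers have been combined with proximal and accelerated gradient methods in \cite{Xu20,FG26}. Cutting planes in the primal space give logarithmic LMO complexity with polynomial dependence on $n$ \cite{HWP26}.

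When $m$ may grow with $k$, the rate $1/\sqrt k$ cannot be improved \cite{Lan13}. This says nothing about problems with many variables and few constraints, such as the experiment in \cite{WPW26}, which has $250{,}000$ variables and two inequality constraints. Two questions therefore remain.
\begin{enumerate}[(i)]
\item For fixed $m$, can a single-loop method solve \eqref{problem} at the rate $\mathcal O(1/k)$ of the CG method without inequality constraints, with no geometric or nondegeneracy assumption?
\item Can the rate $1/\sqrt k$ be beaten even with an open-loop stepsize, when every oracle answer enters the iterate with a weight fixed in advance?
\end{enumerate}
We show that the answer to both is yes. The contributions are the following.
\begin{enumerate}[(i)]
\item We keep the form of the primal step of \cite{WPW26} and change the proximal term of the AL. Under Assumption~\ref{assu}, the resulting method satisfies $\err(x^k)=\mathcal O(m/k)$ with an explicit damped stepsize (Theorem~\ref{thm-ds}), and $\err(x^k)=\mathcal O(m\log k/k)$ with the stepsize $2/(k+2)$ (Theorem~\ref{thm-ol}). The dual error and a computable lower bound on $L^*$ converge at the same rates. The method uses no problem constants and no iteration horizon. The hidden constants are polynomial in the quantity $M$ of \eqref{def-M} and do not otherwise depend on $m$ or $n$.
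\item We prove that the open-loop rate of \cite[Theorem 4.1]{WPW26} is sharp in the worst case, for every parameter choice allowed there (Proposition~\ref{prop-lb}). The instances are linear programs with $n=2$ and $m=1$ that depend on the horizon. Thus a finer analysis of that method could not give our bounds.
\end{enumerate}

The idea is as follows. A quadratic penalty with parameter $\lambda$ and a stepsize $\alpha$ produce a bias of order $1/\lambda$ and an oscillation error of order $\lambda\alpha$, whose sum is at least of order $\sqrt\alpha$. However, each LMO answer also yields an approximate cutting plane for the dual function. We use these cuts to make the proximal term stiff in the directions in which the multiplier would oscillate. A new answer then either moves the multiplier very little in the direction that matters, or shrinks an inscribed ellipsoid by enough to pay for the movement. The barrier comes from the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh \cite{TKE88}, and the potential function is of dual averaging type \cite{Nes09}. For the open-loop stepsize we keep barriers at several resolutions; multiscale volume potentials were used for contextual search in \cite{LPS21}.

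Our results concern oracle complexity. The multiplier step is a convex program in $\mathcal O(m^2)$ variables, or $\mathcal O(m^2\log k)$ for the open-loop stepsize, which we assume to be solved exactly. It involves no oracle calls and no vectors in $\R^n$. The numerical constants are large, the bounds improve on $1/\sqrt k$ only when $k$ is large compared with $m^2$, and we report no experiments.

Section~\ref{sec-pre} states the assumptions and develops the barrier. Section~\ref{sec-alg} gives the method and a convergence theorem under a stability condition. Section~\ref{sec-rates} verifies this condition for the two stepsizes, and Section~\ref{sec-lb} contains the lower bounds.

\section{Notation and preliminaries}\label{sec-pre}

We write $\|\cdot\|$ for the Euclidean norm, $[\cdot]_+$ for the componentwise positive part, and $g'(x)$ for the Jacobian of $g$. Throughout, $m\ge1$ and $d:=m+1$. For a positive definite matrix $E$, let $\|c\|_E:=(c^TEc)^{1/2}$. If $E$ is $d\times d$, then $\hat E$ denotes its leading $m\times m$ block.

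\subsection{A generalized augmented Lagrangian}

Let $\cL(x,z):=f(x)+h(x)+\ip{z}{g(x)}$, and let $q(z):=\inf_x\cL(x,z)$ be the dual function. We work under the standing assumption of \cite{WPW26}.

\begin{assumption}\label{assu}
The following hold for \eqref{problem}.
\begin{enumerate}[\rm(i)]
\item $f,g_1,\dots,g_m:\R^n\to\R$ are convex and differentiable. Their gradients are Lipschitz on $\dom h$, with constants $L_f$ and $L_g:=(L_{g_1},\dots,L_{g_m})$.
\item $h$ is proper, closed and convex, and $\dom h$ has diameter at most $D<\infty$. For each $u\in\R^n$, the LMO returns a minimizer of $\ip{u}{\cdot}+h$.
\item There is a KKT point $(x^*,z^*)$.
\end{enumerate}
\end{assumption}

By (iii) and weak duality, $q(z)\le L^*\le\cL(x,z^*)$ for all $x$ and all $z\ge0$. For $z\ge0$, the gradient of $f+\ip zg$ is Lipschitz on $\dom h$ with constant $L(z):=L_f+\ip{z}{L_g}$. We set
\begin{equation}\label{def-M}
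G:=\sup_{x,v\in\dom h}\|g(x)+g'(x)(v-x)\|<\infty,\qquad
M:=\max\{1,D,L_f,\|L_g\|,G,\|z^*\|\}.
\end{equation}
In particular $\|g\|\le G$ on $\dom h$, so the concave function $q$ is finite and $G$-Lipschitz.

For a strongly convex $R:\R^m\to\R$ and $\lambda>0$, consider the AL function
\begin{equation}\label{AL}
f(x)+h(x)+\max_{z\ge0}\{\ip{z}{g(x)}-R(z)/\lambda\}.
\end{equation}
The last term has gradient $g'(x)^Tz$, where $z$ is the maximizer. The choice $R(z)=\frac12\|z-\tilde z\|^2$ gives the classical AL with multiplier estimate $\tilde z$. We now construct a different $R$.

\subsection{An inscribed-ellipsoid barrier}

Let $\cA$ be a finite family of affine functions on $\R^m$, called \emph{cuts}, and let $r>0$ be a \emph{resolution}. A triple $(z,t,E)$, with $z\in\R^m$, $t\in\R$ and $E\succ0$ of size $d\times d$, is \emph{$(\cA,r)$-admissible} if
\begin{equation}\label{adm}
\|(\nabla a/r,1)\|_E\le a(z)/r+t\qquad\forall a\in\cA\cup\{0\}.
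\end{equation}
This says that the ellipsoid with center $(z,t)$ and shape matrix $E$ lies in the epigraph of $\max_{a\in\cA\cup\{0\}}(-a/r)$. Define
\[
P(t,E):=t-1+\tfrac12(\tr\hat E-m-\log\det E),\qquad
B_r(z;\cA):=\min_{t,E}\{rP(t,E):\ \eqref{adm}\text{ holds}\}.
\]

\begin{lemma}[Basic properties]\label{lem-B}
The following statements hold.
\begin{enumerate}[\rm(i)]
\item The minimum is attained, and $0\le B_r(z;\cA)\le\max_{a\in\cA\cup\{0\}}(\|\nabla a\|-a(z))$.
\item The function $P$ and the constraints \eqref{adm} are convex in $(z,t,E^{1/2})$. Hence $B_r(\cdot;\cA)$ is convex.
\item Let $\delta\ge0$, and let $\cA'$ arise from $\cA$ by adding to each cut a constant that is at most $\delta$. Then $B_r(z;\cA)\le B_r(z;\cA')+\delta$.
\item If $e\ge0$ and $a(z)\ge-e$ for all $a\in\cA$, then every minimizer satisfies $t\le e/r+d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The constraint for $a=0$ gives $0<E_{dd}^{1/2}\le t$. Since $\det E\le E_{dd}\det\hat E$, we have
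\[
P(t,E)\ge(t-1-\log t)+\tfrac12(\tr\hat E-m-\log\det\hat E)\ge0 .
\]
On a feasible sublevel set, $t$ and $\hat E$ are therefore bounded. Hence $E$ is bounded and $\det E$ is bounded away from zero, so the set is compact. For the upper bound take $E=I$ and $t=1+\max_{a\in\cA\cup\{0\}}(\|\nabla a\|-a(z))/r$.

(ii) With $U=E^{1/2}$ we have $\|c\|_E=\|Uc\|$ and $\log\det E=2\log\det U$. Also, $\tr\hat E$ is the sum of the squared norms of the first $m$ columns of $U$.

(iii) If $(z,t,E)$ is $(\cA',r)$-admissible, then $(z,t+\delta/r,E)$ is $(\cA,r)$-admissible.

(iv) For $\beta\in(0,1]$, the triple $(z,\ e/r+\beta(t-e/r),\ \beta^2E)$ is admissible, because $a(z)+e\ge0$ for all $a\in\cA\cup\{0\}$. By minimality, the derivative of $P$ along this curve at $\beta=1$ is nonpositive. This derivative equals $t-e/r+\tr\hat E-d$.
\end{proof}

The next lemma says that two inscribed ellipsoids are either close to each other, or leave room for a better one halfway between them. Arguments of this kind underlie the volume estimates for the method of \cite{TKE88}.

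\begin{lemma}[Midpoint gain]\label{lem-mid}
Let $(z,t,E)$ and $(z',t',E')$ be $(\cA,r)$-admissible. Put $y=(z,t)$, $y'=(z',t')$ and $(\bar z,\bar t)=(y+y')/2$. There exist $\gamma\ge0$ and $\bar E\succ0$ such that $(\bar z,\bar t,\bar E)$ is $(\cA,r)$-admissible,
\begin{equation}\label{mid}
P(\bar t,\bar E)\le\tfrac12P(t,E)+\tfrac12P(t',E')+\tfrac18\|z'-z\|^2-\gamma,
\end{equation}
and
\begin{equation}\label{mid2}
\gamma\le1/18\quad\Longrightarrow\quad E'\succeq E/4\ \text{ and }\ \|y'-y\|_{E^{-1}}^2\le18\gamma .
\end{equation}
\end{lemma}

\begin{proof}
By simultaneous diagonalization, $E=FF^T$ and $E'=F\Lambda^2F^T$ with $F$ invertible and $\Lambda={\rm diag}(\mu_1,\dots,\mu_d)\succ0$. Let $\xi=(y'-y)/2$ and $p=F^{-1}(y'-y)$, so that $\|p\|=\|y'-y\|_{E^{-1}}$. Consider the two matrices
\[
\bar E_1=\tfrac14F(I+\Lambda)^2F^T,\qquad \bar E_2=F\Lambda F^T+\xi\xi^T .
\]
Fix $a\in\cA\cup\{0\}$, and put $c=(\nabla a/r,1)$ and $\sigma=a(\bar z)/r+\bar t$. By hypothesis, $\|c\|_E\le\sigma-\ip c\xi$ and $\|c\|_{E'}\le\sigma+\ip c\xi$. The triangle and Cauchy--Schwarz inequalities give
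\[
\|c\|_{\bar E_1}\le\tfrac12(\|c\|_E+\|c\|_{E'})\le\sigma,\qquad
\|c\|_{\bar E_2}^2\le\|c\|_E\|c\|_{E'}+\ip c\xi^2\le\sigma^2 .
\]
So both matrices are admissible at the midpoint. Moreover, $\bar E_1\preceq(E+E')/2$ and $\bar E_2\preceq(E+E')/2+\xi\xi^T$. Taking traces of the leading blocks and computing determinants, we see that \eqref{mid} holds for $(\bar E_1,\gamma_1)$ and for $(\bar E_2,\gamma_2)$, where
\[
\gamma_1=\sum_{j=1}^d\log\frac{1+\mu_j}{2\sqrt{\mu_j}},\qquad
\gamma_2=\tfrac12\log\big(1+\tfrac14p^T\Lambda^{-1}p\big).
\]
Take $\gamma=\max\{\gamma_1,\gamma_2\}$ and the corresponding matrix.

Suppose that $\gamma\le1/18$. Then $e^{2\gamma}\le(1-2\gamma)^{-1}\le1+\frac94\gamma\le\frac98$. Each term of $\gamma_1$ is nonnegative, so $(1+\mu_j)^2/(4\mu_j)\le9/8$, which means $\mu_j\in[1/2,2]$. Thus $E'\succeq E/4$ and $\|p\|^2/8\le\frac14p^T\Lambda^{-1}p\le\frac94\gamma$.
\end{proof}

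\subsection{Stability of the multiplier program}

Let $u\in\R^m$ and $\rho>0$. Let $\cS$ be a finite subset of $\{1,\frac12,\frac14,\dots\}$, with a finite family of cuts $\cA_r$ for each $r\in\cS$. Our multipliers will be obtained from programs of the form
\begin{equation}\label{master}
\begin{aligned}
\min_{z\ge0,\ (t_r,E_r)_{r\in\cS}}\quad&-\ip uz+(1+\rho/2)\|z\|^2+\sum_{r\in\cS}rP(t_r,E_r)\\
\text{s.t.}\quad&(z,t_r,E_r)\text{ is $(\cA_r,r)$-admissible for all }r\in\cS .
\end{aligned}
\end{equation}
By Lemma~\ref{lem-B}, this is a convex program in $(z,(t_r,E_r^{1/2})_r)$, it has a solution, and the $z$-component of the solution is unique.

\begin{proposition}\label{prop-stab}
Let $(z,(t_r,E_r)_r)$ solve \eqref{master}. Let $(z',(t_r',E_r')_r)$ be feasible, with an objective value that exceeds the minimum by $\Delta$. Fix $r\in\cS$.
\begin{enumerate}[\rm(i)]
\item It holds that $\rho\|z'-z\|^2/4\le\Delta$.
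\item For every $w\in\R^m$, $\ \ip{w}{z'-z}\le\|w\|_{\hat E_r}\max\{3\sqrt{\Delta/r},\,9\Delta/r\}$.
\item Let $a^+$ be an affine function such that $(z',t_r',E_r')$ is also $(\{a^+\},r)$-admissible. Let $e\ge0$ satisfy $a^+(z)\le e$ and $a(z)\ge-e$ for all $a\in\cA_r$. If $\Delta\le r/144$, then
\[
\|\nabla a^+\|_{\hat E_r}\le9e+5dr .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem-mid} at each resolution, obtaining gains $\gamma_r$ and a feasible point of \eqref{master} with first component $(z+z')/2$. At this point the quadratic term is below the average of its two values by $(1+\rho/2)\|z'-z\|^2/4$. The objective there is at least the minimum, and $\sum_{r\in\cS}r\le2$. Hence
\[
0\le\frac\Delta2-\frac\rho8\|z'-z\|^2-\sum_{r\in\cS}r\gamma_r .
\]
This proves (i) and shows that $\gamma_r\le\Delta/(2r)$.

Write $y=(z,t_r)$, $y'=(z',t_r')$ and $\eta=\|y'-y\|_{E_r^{-1}}$. If $\Delta\le r/9$, then \eqref{mid2} gives
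\begin{equation}\label{local}
E_r'\succeq E_r/4,\qquad\eta\le3\sqrt{\Delta/r}.
\end{equation}
If $\Delta>r/9$, move from the solution towards the second point by the fraction $\beta=r/(9\Delta)$, in the variables in which \eqref{master} is convex. The resulting point is feasible and has excess at most $r/9$. Applying \eqref{local} to it gives $\beta\eta\le1$, that is, $\eta\le9\Delta/r$. Now (ii) follows from $\ip{w}{z'-z}=\ip{(w,0)}{y'-y}\le\|w\|_{\hat E_r}\eta$.

For (iii), let $c=(\nabla a^+/r,1)$. By \eqref{local} we have $\eta\le1/4$ and
\[
\tfrac12\|c\|_{E_r}\le\|c\|_{E_r'}\le a^+(z)/r+t_r+\ip{c}{y'-y}\le e/r+t_r+\tfrac14\|c\|_{E_r}.
\]
Thus $\|c\|_{E_r}\le4e/r+4t_r$. Since $\|(0,1)\|_{E_r}\le t_r$, we get $\|\nabla a^+\|_{\hat E_r}\le4e+5rt_r$. Finally, $rt_r\le e+dr$ by Lemma~\ref{lem-B}(iv).
\end{proof}

\section{A single-loop AL method with an ellipsoidal proximal term}\label{sec-alg}

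Given $x^k\in\dom h$ and $z^k\ge0$, one LMO call produces
\begin{equation}\label{lmo}
\begin{aligned}
v^k&\in\Argmin_{v}\ \ip{\nabla f(x^k)+g'(x^k)^Tz^k}{v}+h(v),\\
w^k&:=g(x^k)+g'(x^k)(v^k-x^k),\\
\ell_k(z)&:=f(x^k)+\ip{\nabla f(x^k)}{v^k-x^k}+h(v^k)+\ip{w^k}{z}.
\end{aligned}
\end{equation}
The affine function $\ell_k$ is described by $m+1$ numbers. The method stores some of these functions and four scalars: a clock $s_k$, a total weight $A_k$, a lower bound $b_k$ on $L^*$, and an estimate $\Gamma_k$ of how quickly old information becomes inaccurate. At iteration $k$, the function $\ell_i$ is used in the form of the cut
\[
a_{i,k}(z):=\ell_i(z)-b_k+\Gamma_k(1-A_i/A_k),\qquad1\le i\le k .
\]

Let $r_k$ be the power of two with $1/2<s_kr_k\le1$. There are two variants of the method, with the sets of resolutions
\[
\cS_k:=\{1,\tfrac12,\tfrac14,\dots,r_k\}\quad\text{(open-loop, OL)},\qquad
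\cS_k:=\{r_k\}\quad\text{(damped stepsize, DS)}.
\]
Put $N_k:=|\cS_k|$ and $\kappa:=1800$. For each $r\in\cS_k$, the method keeps an index set $I_k(r)\subseteq\{1,\dots,k-1\}$. The proximal term and the penalty parameter are
\begin{equation}\label{def-R}
R_k(z):=\Big(1+\frac{N_k\Gamma_k}2\Big)\|z\|^2+\sum_{r\in\cS_k}B_r\big(z;\{a_{i,k}:i\in I_k(r)\}\big),\qquad
\lambda_k:=\frac{A_k}{\kappa ds_k}.
\end{equation}
Step 3 of Algorithm~\ref{alg} is one CG step on \eqref{AL} with $(R,\lambda)=(R_k,\lambda_k)$.

\begin{algorithm}[ht]
\caption{A single-loop CG method for \eqref{problem} under Assumption~\ref{assu}}\label{alg}
\begin{enumerate}[\bf {Step} 1.]
\item Pick $x^0\in\dom h$, set $z^0=0$, and compute \eqref{lmo} for $k=0$. Set $x^1=v^0$, $\bar z^1=0$, $b_1=\ell_0(0)$, $s_1=2$, $A_1=\Gamma_1=1$, $I_1(r)=\varnothing$ for all $r$, and $k=1$.
\item Solve \eqref{master} with $u=\lambda_kg(x^k)$, $\rho=N_k\Gamma_k$, $\cS=\cS_k$ and $\cA_r=\{a_{i,k}:i\in I_k(r)\}$. Call the solution $(z^k,(t_r,E_r)_r)$. Thus $z^k$ maximizes $\ip{z}{g(x^k)}-R_k(z)/\lambda_k$ over $z\ge0$.
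\item Compute \eqref{lmo}. Let
\[
\theta_k=1\quad\text{(OL)},\qquad\theta_k=\frac{10dr_k}{\max\{10dr_k,\|w^k\|_{\hat E_{r_k}}\}}\quad\text{(DS)}.
\]
Set $s_{k+1}=s_k+\theta_k$, $A_{k+1}=A_k+\theta_ks_k$, $\alpha_k=\theta_ks_k/A_{k+1}$, and
\[
x^{k+1}=x^k+\alpha_k(v^k-x^k),\qquad\bar z^{k+1}=\bar z^k+\alpha_k(z^k-\bar z^k).
\]
\item Set $b_{k+1}=\max\{b_k,\ell_k(z^k)\}$ and, omitting the last entry if no cut is stored,
\[
\Gamma_{k+1}=\max\Big\{\Gamma_k,\ \|w^k\|^2,\ \max_{r\in\cS_k,\ i\in I_k(r)}\frac{\ell_k(z^k)-\ell_i(z^k)}{1-A_i/A_k}\Big\}.
\]
\item Remove indices from the sets $I_k(r)$, one at a time, as long as this can be done without changing the optimal value in Step 2. Call the remaining sets $\bar I_k(r)$. Let $I_{k+1}(r)=\bar I_k(r)\cup\{k\}$ for $r\in\cS_{k+1}\cap\cS_k$, and $I_{k+1}(r)=\varnothing$ for $r\in\cS_{k+1}\setminus\cS_k$. Increase $k$ by one and return to Step 2.
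\end{enumerate}
\end{algorithm}

\begin{remark}[Storage]
The program in Step 2 has $n_k=m+N_k(1+d(d+1)/2)$ variables. For each stored pair $(i,r)$, consider the points that have a smaller objective value than the minimum and satisfy $z\ge0$, the constraints for $a=0$, and the constraint indexed by $(i,r)$. These convex sets have empty intersection. By Helly's theorem, so do some $n_k+1$ or fewer of them. Hence at most $n_k+1$ pairs survive the removal in Step 5. Besides the working vectors of a CG step, the method therefore stores $\mathcal O(m^3N_k)$ numbers.
\end{remark}

Since $0<\theta_k\le1$ and $s_k\ge2$, we have $s_{k+1}^2-s_k^2\le4\theta_ks_k$. By induction,
\begin{equation}\label{weights}
A_k\ge s_k^2/4,\qquad\text{and hence}\qquad s_k\alpha_k\le4\theta_k .
\end{equation}
Also $1-\alpha_k=A_k/A_{k+1}$, and the sequences $N_k$, $b_k$ and $\Gamma_k$ are nondecreasing. Assumption~\ref{assu} is in force in the rest of this section.

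\begin{lemma}[Properties of the cuts]\label{lem-cuts}
For either variant and every $z\ge0$, the following hold.
\begin{enumerate}[\rm(i)]
\item For $k\ge0$, $\ \ell_k(z^k)\le q(z^k)\le L^*$ and $\ell_k(z)\ge L^*-L(z^*)D^2/2-G\|z-z^*\|$.
\item For $1\le i\le k$, $\ \ell_k(z^k)-\ell_i(z^k)\le L(z^k)D^2(1-A_i/A_k)$.
\item For $k\ge1$, $\ A_{k+1}\cL(x^{k+1},z)\le A_k\cL(x^k,z)+\theta_ks_k\ell_k(z)+2\theta_kL(z)D^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi=f+\ip{z^k}{g}$, which is convex. By \eqref{lmo},
\begin{equation}\label{lin}
\ell_k(z^k)\le\varphi(x^k)+\ip{\nabla\varphi(x^k)}{v-x^k}+h(v)\le\cL(v,z^k)\qquad\forall v .
\end{equation}
This gives the first part of (i). Smoothness gives $\ell_k(z^*)\ge\cL(v^k,z^*)-L(z^*)D^2/2$. The second part follows because $\cL(v^k,z^*)\ge L^*$ and $\|w^k\|\le G$.

For (ii), take $v=v^i$ in the first inequality of \eqref{lin}. This yields
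\[
\ell_k(z^k)-\ell_i(z^k)\le\big[\varphi(x^k)+\ip{\nabla\varphi(x^k)}{x^i-x^k}-\varphi(x^i)\big]+\ip{\nabla\varphi(x^k)-\nabla\varphi(x^i)}{v^i-x^i}.
\]
The bracket is nonpositive, and the last term is at most $L(z^k)D\|x^k-x^i\|$. The point $x^k$ is a convex combination of $x^i$, with weight $A_i/A_k$, and of $v^i,\dots,v^{k-1}$. So $\|x^k-x^i\|\le D(1-A_i/A_k)$.

For (iii), the descent lemma and the convexity of $h$ give
\[
\cL(x^{k+1},z)\le(1-\alpha_k)\cL(x^k,z)+\alpha_k\ell_k(z)+\alpha_k^2L(z)D^2/2 .
\]
Multiply by $A_{k+1}$, and note that $A_{k+1}\alpha_k^2=\theta_ks_k\alpha_k\le4\theta_k$ by \eqref{weights}.
\end{proof}

By part (i), $b_k\le L^*$, so $-a_{i,k}\le L^*-\ell_i$. Lemma~\ref{lem-B}(i) then shows that, for all $r$, $z\ge0$ and $I\subseteq\{1,\dots,k\}$,
\begin{equation}\label{def-H}
B_r(z;\{a_{i,k}:i\in I\})\le H(z):=G+L(z^*)D^2/2+G\|z-z^*\| .
\end{equation}

We need three auxiliary quantities. Let $\tilde R_k$ be given by \eqref{def-R} with $\bar I_k(r)\cup\{k\}$ in place of $I_k(r)$, and define
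\begin{align*}
\Phi_k&:=\max_{z\ge0}\{A_k(\cL(x^k,z)-L^*)-\kappa ds_kR_k(z)\},\\
\Delta_k&:=\tilde R_k(z^{k+1})-R_k(z^k)-\lambda_k\ip{g(x^k)}{z^{k+1}-z^k},\\
e_k&:=(L^*-\ell_k(z^k))+(b_{k+1}-b_k)+(\Gamma_{k+1}-\Gamma_k).
\end{align*}
The maximum in $\Phi_k$ is attained at $z^k$, and the three terms of $e_k$ are nonnegative. The stability condition, to be verified in Section~\ref{sec-rates}, is
\begin{equation}\label{cond}
\theta_k\ip{w^k}{z^{k+1}-z^k}-\kappa d\Delta_k\le\theta_k\Big(\frac{e_k}2+\Gamma_{k+1}-\Gamma_k+dr_k\Big)-\frac{dr_k}8 .
\end{equation}
Its last term is not multiplied by $\theta_k$. This is what will limit the number of small steps.

\begin{lemma}[Change of the potential]\label{lem-step}
Suppose that \eqref{cond} holds at iteration $k$. Let $\chi_k=1$ if the DS variant is used and $r_{k+1}\ne r_k$, and let $\chi_k=0$ otherwise. Then
\begin{align*}
&\Phi_{k+1}-\Phi_k+\frac d{16}+\frac{\theta_ks_k}2(L^*-\ell_k(z^k))\\
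&\quad\le s_k(b_{k+1}-b_k)+2\theta_kL(z^{k+1})D^2+5\kappa dN_k(s_{k+1}\Gamma_{k+1}-s_k\Gamma_k)+\kappa ds_k\chi_kH(z^{k+1}).
\end{align*}
\end{lemma}

\begin{proof}
For $i\le k$, the difference $a_{i,k+1}-a_{i,k}$ is the constant
\[
(\Gamma_{k+1}-\Gamma_k)\Big(1-\frac{A_i}{A_{k+1}}\Big)+\Gamma_k\frac{A_i}{A_k}\alpha_k-(b_{k+1}-b_k)\ \le\ \delta_k:=\Gamma_{k+1}-\Gamma_k+\Gamma_k\alpha_k .
\]
We compare $R_{k+1}$ with $\tilde R_k$ term by term. The quadratic term does not decrease. For a resolution in $\cS_k\cap\cS_{k+1}$ we use Lemma~\ref{lem-B}(iii), for a discarded resolution we use \eqref{def-H}, and a new resolution contributes a nonnegative term. Thus $R_{k+1}\ge\tilde R_k-N_k\delta_k-\chi_kH$.

We also have $s_{k+1}R_{k+1}\ge s_kR_{k+1}$. Combining these two facts with Lemma~\ref{lem-cuts}(iii) at $z=z^{k+1}$, and using $A_k=\kappa ds_k\lambda_k$, we obtain
\begin{align*}
\Phi_{k+1}-\Phi_k\le{}&\theta_ks_k(\ell_k(z^k)-L^*)+s_k\big(\theta_k\ip{w^k}{z^{k+1}-z^k}-\kappa d\Delta_k\big)\\
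&+2\theta_kL(z^{k+1})D^2+\kappa ds_k\big(N_k\delta_k+\chi_kH(z^{k+1})\big).
\end{align*}
By \eqref{cond} and $1/2<s_kr_k\le1$, the first line on the right is at most
\[
-\frac{\theta_ks_k}2(L^*-\ell_k(z^k))+s_k(b_{k+1}-b_k)+\frac32s_k(\Gamma_{k+1}-\Gamma_k)+d\theta_k-\frac d{16}.
\]
Finally, by \eqref{weights} and $\Gamma_k\ge1$,
\[
\tfrac32s_k(\Gamma_{k+1}-\Gamma_k)+d\theta_k+\kappa dN_ks_k\delta_k\le5\kappa dN_k\big(s_k(\Gamma_{k+1}-\Gamma_k)+\theta_k\Gamma_k\big),
\]
and the expression in large parentheses is at most $s_{k+1}\Gamma_{k+1}-s_k\Gamma_k$.
\end{proof}

We measure primal and dual accuracy together by
\[
\mathcal E_k:=\max\{\err(x^k),\ L^*-b_k,\ L^*-q(\bar z^k)\}.
\]

\begin{theorem}[General convergence result]\label{thm-gen}
Suppose that Assumption~\ref{assu} holds and that Algorithm~\ref{alg} satisfies \eqref{cond} for all $k\ge1$. There is a constant $c$, bounded by a universal polynomial in $M$, such that for all $k\ge1$,
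\[
\|z^k\|\le c,\qquad k\le cN_ks_k,\qquad\mathcal E_k\le c\,dN_k/s_k .
\]
If $\mathcal E_k\to0$, then every cluster point of the bounded sequence $\{(x^k,\bar z^k)\}$ is a KKT point of \eqref{problem}.
\end{theorem}

\begin{proof}
Below, $c_1,c_2,\dots$ are positive and bounded by universal polynomials in $M$. Let $Z_k:=\max_{1\le i\le k}\|z^i-z^*\|$ and
\[
W_k:=\sum_{i=1}^{k-1}\theta_is_i(L^*-\ell_i(z^i))\ge0 .
\]

{\bf Step 1: an upper bound on the potential.}
Lemma~\ref{lem-cuts}(ii) and $\|w^i\|\le G$ give $\Gamma_k\le\max\{1,G^2,D^2\max_{i\le k}L(z^i)\}$. Lemma~\ref{lem-cuts}(i) gives $L^*-b_1\le H(0)$. Since $f(x^1)+h(x^1)\le b_1+L_fD^2/2$, we have $\Phi_1\le L_fD^2/2+G\|z^1\|$. Hence $\Gamma_k$, $L^*-b_1$, $\Phi_1$, and all the numbers $L(z^i)D^2$ and $H(z^i)$ with $1\le i\le k$, are at most $c_1(1+Z_k)$.

If $\chi_i=1$, then $s_i\le1/r_i<s_{i+1}$, and these numbers $1/r_i$ are distinct powers of two. So $\sum_{i<k}\chi_is_i\le2s_k$. Also $\sum_{i<k}\theta_i\le s_k$ and $\sum_{i<k}s_i(b_{i+1}-b_i)\le s_k(L^*-b_1)$. Summing Lemma~\ref{lem-step} over $i=1,\dots,k-1$ therefore gives
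\begin{equation}\label{upper}
\Phi_k+\frac{dk}{16}+\frac{W_k}2\le c_2\,dN_ks_k(1+Z_k).
\end{equation}

{\bf Step 2: boundedness of the multipliers.}
The function maximized in $\Phi_k$ is strongly concave with modulus at least $\kappa ds_kN_k\ge2ds_kN_k$. For $z\ge0$ with $\|z\|\le\|z^*\|+1$, \eqref{def-R} and \eqref{def-H} give $R_k(z)\le c_3N_k(1+Z_k)$. For such $z$, \eqref{upper} implies
\begin{equation}\label{main}
A_k(\cL(x^k,z)-L^*)+dN_ks_k\|z-z^k\|^2+\frac{dk}{16}+\frac{W_k}2\le c_4\,dN_ks_k(1+Z_k).
\end{equation}
At $z=z^*$ every term on the left is nonnegative, so $\|z^k-z^*\|^2\le c_4(1+Z_k)$ for every $k$. As $Z_k$ is nondecreasing, it follows that $Z_k^2\le c_4(1+Z_k)$, and thus $Z_k\le1+c_4$. The right side of \eqref{main} is consequently at most $c_5dN_ks_k$. Taking $z=z^*$ again, we get $k\le16c_5N_ks_k$ and $W_k\le2c_5dN_ks_k$.

{\bf Step 3: primal and dual errors.}
Let $\epsilon_k:=4c_5dN_k/s_k$. By \eqref{weights} and \eqref{main}, $\cL(x^k,z)-L^*\le\epsilon_k$ for all $z$ as above. The choice $z=0$ gives $f(x^k)+h(x^k)-L^*\le\epsilon_k$. If $[g(x^k)]_+\ne0$, the choice $z=z^*+[g(x^k)]_+/\|[g(x^k)]_+\|$ gives $\|[g(x^k)]_+\|\le\epsilon_k$, because $\cL(x^k,z^*)\ge L^*$. The last inequality also gives $f(x^k)+h(x^k)-L^*\ge-\|z^*\|\epsilon_k$.

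The point $\bar z^k$ is the average of $z^0,\dots,z^{k-1}$ with weights $1,\theta_1s_1,\dots,\theta_{k-1}s_{k-1}$, whose sum is $A_k$. Both $b_k$ and $q(\bar z^k)$ are at least the corresponding average of the numbers $\ell_i(z^i)$; for $q$, this follows from concavity and Lemma~\ref{lem-cuts}(i). So $L^*-b_k$ and $L^*-q(\bar z^k)$ are at most $(L^*-b_1+W_k)/A_k\le c_6dN_k/s_k$.

Finally, suppose that $\mathcal E_k\to0$, and let $(\hat x,\hat z)$ be a cluster point. Since $h$ is closed and $q$ is continuous, we have $g(\hat x)\le0$, $f(\hat x)+h(\hat x)\le L^*$, $\hat z\ge0$ and $q(\hat z)=L^*$. Then
\[
L^*=q(\hat z)\le\cL(\hat x,\hat z)\le L^*+\ip{\hat z}{g(\hat x)}\le L^* .
\]
Thus $\hat x$ minimizes $\cL(\cdot,\hat z)$ and $\ip{\hat z}{g(\hat x)}=0$, so $(\hat x,\hat z)$ is a KKT point.
\end{proof}

\section{Convergence rates of Algorithm~\ref{alg}}\label{sec-rates}

It remains to verify \eqref{cond}. We first apply Proposition~\ref{prop-stab} to one iteration. Write
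\[
X_k:=\ip{w^k}{z^{k+1}-z^k},\qquad\nu_k(r):=\|w^k\|_{\hat E_r},
\]
where the $E_r$ are the matrices found in Step 2 of iteration $k$.

\begin{lemma}\label{lem-use}
Suppose that Assumption~\ref{assu} holds. For either variant, every $k\ge1$ and every $r\in\cS_k$,
\begin{gather}
\Gamma_k\|z^{k+1}-z^k\|^2/4\le\Delta_k,\label{use1}\\
X_k\le\nu_k(r)\max\{3\sqrt{\Delta_k/r},\ 9\Delta_k/r\},\label{use2}\\
\Delta_k\le r/144\quad\Longrightarrow\quad\nu_k(r)\le9e_k+5dr.\label{use3}
\end{gather}
\end{lemma}

\begin{proof}
Consider the program of Step 2 with the reduced index sets $\bar I_k(r)$. Its optimal value is unchanged, so $(z^k,(t_r,E_r)_r)$ still solves it. For each $r\in\cS_k$, let $(t_r',E_r')$ attain $B_r(z^{k+1};\{a_{i,k}:i\in\bar I_k(r)\cup\{k\}\})$. The point $(z^{k+1},(t_r',E_r')_r)$ is feasible for the reduced program, and its excess is exactly $\Delta_k$. It is also admissible for the cut $a^+=a_{k,k}$, whose gradient is $w^k$.

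By Step 4, $a_{k,k}(z^k)=\ell_k(z^k)-b_k\le b_{k+1}-b_k\le e_k$. For $i\in\bar I_k(r)$, Step 4 and $b_k\le L^*$ give
\[
-a_{i,k}(z^k)\le b_k-\ell_k(z^k)+(\Gamma_{k+1}-\Gamma_k)(1-A_i/A_k)\le e_k .
\]
Now apply Proposition~\ref{prop-stab} with $e=e_k$ and $\rho=N_k\Gamma_k\ge\Gamma_k$.
\end{proof}

\subsection{Open-loop stepsize}

In the OL variant, $s_k=k+1$, $A_k=k(k+1)/2$ and $\alpha_k=2/(k+2)$. The step cannot react to the oracle answer. Instead, the proof selects, after the answer is known, a resolution at which \eqref{use3} applies.

\begin{proposition}\label{prop-ol}
Under Assumption~\ref{assu}, the OL variant satisfies \eqref{cond} for all $k\ge1$.
\end{proposition}

\begin{proof}
Since $\theta_k=1$, it suffices to show that
\begin{equation}\label{ol-goal}
X_k\le e_k/2+(\Gamma_{k+1}-\Gamma_k)+dr_k/2+1800d\Delta_k .
\end{equation}
Let $\mu:=\max\{e_k/d,\ r_k,\ 144\Delta_k\}$. We distinguish two cases.
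\begin{enumerate}[(I)]
\item $\mu\le1$. Choose $r\in\cS_k$ with $\mu\le r<2\mu$. By \eqref{use3}, $\nu_k(r)\le14dr$. Then \eqref{use2} gives
\[
X_k\le42d\sqrt{r\Delta_k}\le60d\sqrt{\mu\Delta_k}.
\]
If $\mu=144\Delta_k$, the right side equals $720d\Delta_k$. Otherwise $d\mu\le e_k+dr_k$, and we use $60\sqrt{\mu\Delta_k}\le\mu/2+1800\Delta_k$. Either way, \eqref{ol-goal} holds.
\item $\mu>1$. Then $e_k>d\ge2$ or $144\Delta_k>1$, so $1\le e_k/2+144\Delta_k$. By Young's inequality, \eqref{use1}, and $\|w^k\|^2\le\Gamma_{k+1}$,
\[
X_k\le\frac{\|w^k\|^2}{\Gamma_k}+\Delta_k\le1+(\Gamma_{k+1}-\Gamma_k)+\Delta_k\le\frac{e_k}2+(\Gamma_{k+1}-\Gamma_k)+145\Delta_k .
\]
This also implies \eqref{ol-goal}.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Rate with the open-loop stepsize]\label{thm-ol}
Suppose that Assumption~\ref{assu} holds. The OL variant of Algorithm~\ref{alg}, for which $\alpha_k=2/(k+2)$, satisfies
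\[
\max\{|f(x^k)+h(x^k)-L^*|,\ \|[g(x^k)]_+\|,\ L^*-b_k,\ L^*-q(\bar z^k)\}\le\frac{C\,m\log(k+1)}{k}
\]
for all $k\ge1$, where $C$ is bounded by a universal polynomial in $M$. Every cluster point of $\{(x^k,\bar z^k)\}$ is a KKT point.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop-ol} and Theorem~\ref{thm-gen}, using $s_k=k+1$, $N_k=1+\lceil\log_2(k+1)\rceil$ and $d\le2m$.
\end{proof}

\subsection{The damped stepsize}

The logarithm in Theorem~\ref{thm-ol} is the number of resolutions. The DS variant uses one resolution and shortens the step when $w^k$ is long in the norm of the current ellipsoid.

\begin{proposition}\label{prop-ds}
Under Assumption~\ref{assu}, the DS variant satisfies \eqref{cond} for all $k\ge1$.
\end{proposition}

\begin{proof}
Write $r=r_k$ and $\nu=\nu_k(r_k)$. Since $\theta_k\nu\le10dr$, \eqref{use2} gives
\begin{equation}\label{ds}
\theta_kX_k\le\max\{30d\sqrt{r\Delta_k},\ 90d\Delta_k\}\le dr/8+1800d\Delta_k .
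\end{equation}
If $\theta_k=1$, this implies \eqref{cond}. Suppose that $\theta_k<1$, so that $\nu>10dr$ and $\theta_k\nu=10dr$.
\begin{enumerate}[(I)]
\item If $\Delta_k\le r/144$, then \eqref{use3} gives $\nu\le9e_k+\nu/2$. Hence $\theta_ke_k\ge\theta_k\nu/18>dr/2$. Thus $dr/8\le\theta_ke_k/2-dr/8$, and \eqref{cond} follows from \eqref{ds}.
\item If $\Delta_k>r/144$, the first inequality in \eqref{ds} gives $\theta_kX_k\le360d\Delta_k\le1800d\Delta_k-dr/8$. Again \eqref{cond} follows.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Rate with the damped stepsize]\label{thm-ds}
Suppose that Assumption~\ref{assu} holds. After $k\ge1$ LMO calls, the DS variant of Algorithm~\ref{alg} satisfies
\[
\max\{|f(x^k)+h(x^k)-L^*|,\ \|[g(x^k)]_+\|,\ L^*-b_k,\ L^*-q(\bar z^k)\}\le\frac{C\,m}{k},
\]
where $C$ is bounded by a universal polynomial in $M$. Every cluster point of $\{(x^k,\bar z^k)\}$ is a KKT point.
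\end{theorem}

\begin{proof}
By Proposition~\ref{prop-ds}, Theorem~\ref{thm-gen} applies with $N_k=1$. It gives $s_k\ge k/c$, and therefore $\mathcal E_k\le c^2d/k\le2c^2m/k$.
\end{proof}

\begin{remark}[Stopping rule]
Since $b_k\le L^*$, the inequalities $f(x^k)+h(x^k)-b_k\le\epsilon$ and $\|[g(x^k)]_+\|\le\epsilon$ certify that $x^k$ is $\epsilon$-optimal and $\epsilon$-feasible. By Theorem~\ref{thm-ds}, they hold once $k\ge2Cm/\epsilon$.
\end{remark}

\section{Lower bounds}\label{sec-lb}

We first recall the sparsity argument of \cite{Jaggi13,Lan13}, in order to place Theorem~\ref{thm-ds}.

\begin{remark}[Dependence on $k$ and $m$]
Let $n=2(k+1)$, let $h$ be the indicator of the unit simplex, and let $x^0$ and all oracle answers be vertices. A convex combination $x$ of $x^0$ and $k$ answers has at most $k+1$ nonzero entries.

If $f(x)=\|x\|^2$ and $g\equiv-1$, then $f(x)-L^*\ge1/(k+1)-1/n=1/(2(k+1))$. So the order $1/k$ is optimal among dimension-free bounds for methods that output such combinations.

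If $f=0$, $m=n$ and $g_i(x)=x_i-1/n$, then $[g(x)]_+$ has at most $k+1$ nonzero entries, whose sum is at least $1/2$. Hence $\|[g(x)]_+\|\ge1/(2\sqrt{k+1})=\sqrt{m/8}/(k+1)$. In both examples $M\le2$. The best factor in front of $1/k$ thus lies between $\sqrt m$ and $m$ in order of magnitude, and we do not determine it.
\end{remark}

We now show that the change of proximal term matters. For $m=1$ and $h$ the indicator of a set $\mathcal C$, the method of \cite{WPW26} starts from $x^0\in\mathcal C$ and $\zeta_0\ge0$, and iterates
\begin{equation}\label{wpw}
\begin{gathered}
y_k=[\zeta_k+\lambda_kg(x^k)]_+,\qquad v^k\in\Argmin_{v\in\mathcal C}\ip{\nabla f(x^k)+y_k\nabla g(x^k)}{v},\\
x^{k+1}=x^k+\alpha_k(v^k-x^k),\qquad\zeta_{k+1}=\zeta_k+\sigma_k\max\{-\zeta_k/\lambda_k,\ g(x^{k+1})\}.
\end{gathered}
\end{equation}
In this section, $\lambda_k$ and $\alpha_k$ denote the parameters of \eqref{wpw}. In \cite[Assumption 4.1]{WPW26}, $\{\lambda_k\}$ is increasing, $0<\alpha_k\le1$, $0<\sigma_k\le\lambda_k$, and
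\begin{equation}\label{par}
\lambda_k=\Theta(k^\tau),\quad\lambda_{k+1}-\lambda_k=\mathcal O(k^{\tau-1}),\quad\alpha_k=\Theta(k^{-p}),\quad\sigma_k=\Theta(k^{-1-\gamma}),
\end{equation}
with $0<\tau<p<1$ and $\gamma>0$. The rate proved there is $\mathcal O(\max\{k^{-\tau},k^{\tau-p}\})$.

\begin{proposition}[Sharpness for the quadratic proximal term]\label{prop-lb}
Fix $\zeta_0\ge0$ and parameter sequences as above, and let $\beta:=2+\zeta_0+\sum_k\sigma_k$. There is $c>0$ such that, for every sufficiently large $K$, some $\varepsilon\in(0,1)$ has the following property. On the problem
\[
\min\ x_2-\beta x_1\quad\text{s.t.}\quad x_1\le0,\quad x\in\mathcal C:={\rm conv}\{(\pm\tfrac12,0),(\pm1,\varepsilon)\},
\]
with any $x^0\in\mathcal C$ and any LMO that returns vertices, the iterates of \eqref{wpw} satisfy
\[
\max_{K\le k\le2K}\err(x^k)\ge c\max\{K^{-\tau},K^{\tau-p}\}\ge c/\sqrt K .
\]
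\end{proposition}

\begin{proof}
Here $L^*=0$, and $x^*=0$, $z^*=\beta$ is a KKT point. On $\mathcal C$ we have $x_2\ge0$, and hence
\begin{equation}\label{err-lb}
|x_1|\le\err(x),\qquad x_2\le(1+\beta)\err(x).
\end{equation}
As $|g|\le1$ on $\mathcal C$, we also have $0\le\zeta_k\le\beta-2$ and $|\zeta_{k+1}-\zeta_k|\le\sigma_k$. Let $\varepsilon:=\frac1{20}\min_{K\le k\le2K}\lambda_k\alpha_k=\Theta(K^{\tau-p})$, and let $\eta$ be the maximum in the statement. We may assume that $\eta\le1/8$.

{\bf Step 1: bias.}
Suppose that $\eta\le1/\lambda_{2K}$. Then $y_k\le\beta-1$ for $K\le k\le2K$. The LMO minimizes $v_2+(y_k-\beta)v_1$, so it returns a vertex with $v_1^k\ge1/2$. With $\Pi:=\prod_{k=K}^{2K-1}(1-\alpha_k)$, we obtain $x_1^{2K}\ge(1-\Pi)/2-\Pi/8$. Since $p<1$, $\Pi\to0$ as $K\to\infty$, which contradicts $|x_1^{2K}|\le1/8$. Thus $\eta>1/\lambda_{2K}$ for large $K$.

{\bf Step 2: oscillation.}
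If $|y_k-\beta|>2\varepsilon$, the LMO returns a vertex with $v_2^k=\varepsilon$. Suppose instead that $|y_k-\beta|\le2\varepsilon$ for some $K\le k<2K$. Then $y_k>0$, so $y_k=\zeta_k+\lambda_kx_1^k$. Since $|v_1^k-x_1^k|\ge3/8$, \eqref{par} shows that for large $K$,
\[
|\zeta_{k+1}+\lambda_{k+1}x_1^{k+1}-y_k|\ge\tfrac38\lambda_k\alpha_k-(\lambda_{k+1}-\lambda_k)-\sigma_k\ge\tfrac14\lambda_k\alpha_k\ge5\varepsilon .
\]
It follows that $|y_{k+1}-\beta|>2\varepsilon$; this is also true if $y_{k+1}=0$, because $\beta\ge2$. So, of any two consecutive answers in the window, at least one has second coordinate $\varepsilon$.

Let $\alpha_-$ and $\alpha_+$ be the smallest and largest stepsizes in the window. For large $K$ we have $\alpha_+\le1/2$, and therefore
\[
x_2^{k+2}\ge(1-2\alpha_+)x_2^k+\varepsilon\alpha_-/2\qquad(K\le k\le2K-2).
\]
Iterating this $j=\lfloor K/2\rfloor$ times gives
\[
x_2^{K+2j}\ge\frac{\varepsilon\alpha_-}{4\alpha_+}\big(1-(1-2\alpha_+)^j\big).
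\]
By \eqref{par}, $\alpha_-/\alpha_+$ is bounded away from zero and $(1-2\alpha_+)^j\to0$. So \eqref{err-lb} yields $\eta=\Omega(K^{\tau-p})$.

The two steps prove the first inequality. The second holds because $\max\{K^{-\tau},K^{\tau-p}\}\ge K^{-p/2}$.
\end{proof}

\begin{remark}
The problems in Proposition~\ref{prop-lb} have $M\le\beta$ for every $K$. On all of them, Algorithm~\ref{alg} has error $\mathcal O(\log k/k)$ with the open-loop stepsize and $\mathcal O(1/k)$ with the damped stepsize, with constants independent of $K$.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{AN23} K. Asgari and M. J. Neely. Nonsmooth projection-free optimization with functional constraints. arXiv:2311.11180.

\bibitem{CLMR} Y. Cheng, G. Lan, S. Masiha and H. E. Romeijn. Projection-free functional constrained optimization for risk aversion and sparsity control. arXiv:2210.05108.

\bibitem{DN22} N. Doikov and Yu. Nesterov. High-order optimization methods for fully composite problems. \emph{SIAM J. Optim.} 32 (2022).

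\bibitem{Eck93} J. Eckstein. Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. \emph{Math. Oper. Res.} 18 (1993).

\bibitem{FG26} I. Fomin and A. V. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.

\bibitem{FW56} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3 (1956).

\bibitem{Gidel18} G. Gidel, F. Pedregosa and S. Lacoste-Julien. Frank--Wolfe splitting via augmented Lagrangian method. \emph{AISTATS} (2018).

\bibitem{HWP26} J. Halbey, K. Welzel and S. Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.

\bibitem{Hest69} M. R. Hestenes. Multiplier and gradient methods. \emph{J. Optim. Theory Appl.} 4 (1969).

\bibitem{Jaggi13} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML} (2013).

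\bibitem{Lan13} G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

\bibitem{LRZ21} G. Lan, H. E. Romeijn and Z. Zhou. Conditional gradient methods for convex optimization with general affine and nonlinear constraints. \emph{SIAM J. Optim.} 31 (2021).

\bibitem{LPS21} A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions. \emph{SODA} (2021).

\bibitem{Nes09} Yu. Nesterov. Primal-dual subgradient methods for convex problems. \emph{Math. Program.} 120 (2009).

\bibitem{Rock76} R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Math. Oper. Res.} 1 (1976).

\bibitem{SMF20} A. Silveti-Falls, C. Molinari and J. Fadili. Generalized conditional gradient with augmented Lagrangian for composite minimization. \emph{SIAM J. Optim.} 30 (2020).

\bibitem{TKE88} S. P. Tarasov, L. G. Khachiyan and I. I. Erlikh. The method of inscribed ellipsoids. \emph{Soviet Math. Dokl.} 37 (1988).

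\bibitem{VDJF23} M.-L. Vladarean, N. Doikov, M. Jaggi and N. Flammarion. Linearization algorithms for fully composite optimization. \emph{COLT} (2023).

\bibitem{WPW26} X. Wang, T. K. Pong and Z. Woodstock. A conditional-gradient-based single-loop augmented Lagrangian method for inequality constrained optimization. arXiv:2605.22539.

\bibitem{Xu20} Y. Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282.

\bibitem{Yurt19} A. Yurtsever, O. Fercoq and V. Cevher. A conditional-gradient-based augmented Lagrangian framework. \emph{ICML} (2019).

\end{thebibliography}
\end{document}
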